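# Propagating the Edit-Distance Based SoftRegular Constraint in $O(n+kn^{1/2+\varepsilon})$ Time for Every Fixed Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract** The edit-distance based SoftRegular constraint bounds the edit distance between a sequence of $n$ decision variables and the words of length exactly $n$ accepted by a finite automaton. Let $k$ be one plus the smaller of the optimal cost and the largest permitted cost. For a fixed automaton, the propagator of He, Flener, Pearson, and Zhang takes $O(kn)$ time. For every fixed $\varepsilon>0$, we reduce this to $O(n+kn^{1/2+\varepsilon})$, which is linear whenever $k\le n^{1/2-\varepsilon}$. The new propagator is deterministic and achieves the same consistency: domain consistency on the decision variables and bounds consistency on the cost variable. It applies to every automaton, with a dependence on the size of the automaton that is polynomial of degree $O(1/\varepsilon)$. We replace the length requirement by a second objective, and bound the work by the area above a Pareto front. We also give, for one fixed automaton, a reduction showing that a polynomial improvement on the term $k\sqrt n$ would speed up a batched decision version of monotone min-plus convolution.

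## 1 Introduction

When the constraints of a scheduling problem cannot all be met, a constraint programming (CP) solver can look for a schedule that violates them little. For rules given by a deterministic finite automaton (DFA) $M=\langle Q,\Sigma,\delta,q_0,F\rangle$, van Hoeve et al. (2004, 2006) proposed to measure the violation by edit distance.

Let $L_n$ be the set of words of length $n$ accepted by $M$. Let $\mathrm{ed}(x,L_n)$ be the least number of substitutions, insertions, and deletions that turn a word $x$ into a word of $L_n$. The constraint SoftRegular$(X,M,z)$, on decision variables $X=\langle x_1,\dots,x_n\rangle$ and a cost variable $z$, holds if $\mathrm{ed}(X,L_n)\le z$. Its *cost measure* $u$ is the minimum of $\mathrm{ed}(x,L_n)$ over all assignments $x$ under the current domains. We write
$$k=1+\min(u,\max\mathrm{dom}(z)),\qquad \mu=|Q|+|\Sigma|.$$

The distance to the *whole* language of a fixed automaton can be computed in linear time (Wagner 1974), but He et al. (2013) showed that using it can lead a solver to non-optimal solutions. Their example is the language $(\mathrm{d^+v\mid ev})^*$ of sequences of day shifts, evening shifts, and vacation days. The word evevd is one deletion away from the accepted word evev, but three edits away from $L_5$.

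He et al. (2013, Theorem 1) gave a propagator that respects the length and achieves domain consistency on $X$ and bounds consistency on $z$. It takes $O(n^2|\delta|)$ time, which they lowered to $O(kn|\delta|)$ with the diagonal band of Ukkonen (1985). We know of no faster published propagator. The factor $k$ comes from recording, at every position, every possible difference between the numbers of insertions and deletions.

We achieve the same consistency deterministically in time
$$\mu^{O(1)}\,n+\mu^{O(1/\varepsilon)}\,k\,n^{1/2+\varepsilon}$$
for every fixed $0<\varepsilon\le1$ (Theorems 1 and 2). For a fixed automaton, this is faster by a factor of order $\min(k,n^{1/2-\varepsilon})$. In particular, the range of costs for which propagation takes linear time grows from $k=O(1)$ to $k\le n^{1/2-\varepsilon}$. This is almost the range in which the $O(n+k^2)$ algorithm for the edit distance of two words (Landau and Vishkin 1988) is linear.

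We use fast min-plus convolution of monotone sequences (Chan and Lewenstein 2015; Chi et al. 2022; Bringmann et al. 2024; Jin et al. 2026). Combining such convolutions along a binary tree is a known technique for knapsack problems (see Bringmann et al. 2024). On its own, it would spend about $k^{3/2}$ time on each block of $k$ positions, hence about $n\sqrt k$ in total. Our bound comes from two further steps: an exact reformulation with two objectives, and an area argument that lets most blocks be treated with far fewer than $k$ trade-offs between them.

The remaining sections are as follows:

- Section 2 fixes the terminology and states the convolution result that we use.
- Section 3 represents the constraint by a graph with two objectives and no length requirement.
- Section 4 describes the propagator, proves it correct, and bounds its running time.
- Section 5 gives the reduction that explains the term $k\sqrt n$.
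- Section 6 compares the propagator with earlier ones, and Section 7 concludes.

## 2 Background

### 2.1 Consistency

We assume that $\emptyset\ne\mathrm{dom}(x_i)\subseteq\Sigma$ and $\emptyset\neq\mathrm{dom}(z)\subseteq\mathbb N=\{0,1,\dots\}$. A *binding* $x_i:=d$ is *supported* if it extends to a solution of the constraint under the current domains. Domain consistency on $X$ means that all remaining bindings are supported. Bounds consistency on $z$ holds if the least and greatest values of $z$ extend to solutions.

We work on a RAM with words of $O(\log(n\mu))$ bits. Constant factors may depend on $\varepsilon$, while the constants in the exponents $O(1)$ and $O(1/\varepsilon)$ are absolute.

### 2.2 Fronts and Convolutions

Points of $\mathbb N^2$ are compared coordinatewise. A *front* is a set of pairwise incomparable points, stored as a sorted list.

The *min-plus convolution* of sequences $f$ and $g$ is the sequence $l\mapsto\min_{i+j=l}(f(i)+g(j))$. Jin et al. (2026, Theorem 1.3) compute it deterministically in $\alpha^{1+\gamma/2+o(1)}$ time for two non-decreasing sequences of length $\alpha$ with entries in $\{1,\dots,\alpha^\gamma\}$. We need the following consequence.

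**Fact 1** *For fixed $\varepsilon>0$ and $1\le\alpha\le\beta$, two non-increasing sequences of length $\alpha$ with entries in $\{0,\dots,\beta\}$ can be convolved deterministically in $O(\alpha^{1+\varepsilon}\sqrt\beta)$ time.*

Indeed, if $\beta\ge\alpha^2$, then trying all pairs suffices. Otherwise we reverse both sequences, add one to their entries, and round $\log_\alpha(\beta+1)$ up to a multiple $\gamma$ of $\varepsilon$. Only finitely many values of $\gamma$ occur.

## 3 A Two-Objective Representation of the SoftRegular Constraint

An *alignment* of $x$ with $y$ turns $x$ into $y$ from left to right by copies, substitutions, insertions, and deletions. A letter may be substituted by itself. If there are $S$ substitutions, $I$ insertions, and $D$ deletions, then the *weight* of the alignment is
$$(a,b)=(S+2I,\;S+2D).$$
If $|x|=|y|$, then $I=D$, and both coordinates equal the number of edits.

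Call a word $y$ *adjustable* if $L_n$ contains a subsequence or a supersequence of $y$.

**Lemma 1** *If $x\in\Sigma^n$ has an alignment of weight $(a,b)$ with an adjustable word $y$, then $\mathrm{ed}(x,L_n)\le\max(a,b)$.*

*Proof:* If $L_n$ contains a supersequence of $y$, then we produce its extra letters by insertions. This leaves $b$ unchanged, so the new alignment has $b$ edits.

If $L_n$ contains a subsequence of $y$, then we drop the surplus letters of $y$ one by one. Each step turns a copy or a substitution into a deletion, or removes an insertion. None of these increases $a$, so the new alignment has at most $a$ edits. ∎

Adjustability is needed. In the example of Section 1, the alignment of evevd with evev has weight $(0,2)$, whereas the distance to $L_5$ is 3. However, a small automaton can certify adjustability.

**Lemma 2** *In $\mu^{O(1)}$ time one can construct a non-deterministic automaton $M'$ with $O(|Q|^6)$ states that accepts all words of $L_n$ and only adjustable words.*

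*Proof:* Let $m=|Q|$. If $n<3m^3$, then we add a length counter to $M$, so that it accepts exactly $L_n$. Assume now that $n\ge3m^3$.

A *loop* of a run is a non-empty sequence of consecutive transitions that starts and ends in the same state. Every window of $m$ consecutive transitions contains a loop. Hence, among $m^2$ disjoint windows, some $m$ contain loops of a common length, which is at most $m$.

Let $M'$ accept $y$ if, for some $1\le\ell\le m$, we have $|y|\equiv n\pmod\ell$ and $M$ accepts $y$ by a run with $m$ disjoint loops of length $\ell$. The automaton guesses $\ell$ and marks the loops. It stores $\ell$, the state of $M$, the length modulo $\ell$, the number of completed loops, and the first state and current length of an open loop. This takes $O(m^6)$ states. By the preceding paragraph, $M'$ accepts all of $L_n$.

Let $M'$ accept $y$, and put $\Delta=|y|-n$, a multiple of $\ell$. There are three cases.

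1. If $\Delta\le0$, then repeating a marked loop gives a supersequence in $L_n$.
2. If $0<\Delta\le m\ell$, then removing $\Delta/\ell$ marked loops gives a subsequence in $L_n$.
3. If $\Delta>m\ell$, then the unmarked transitions form at most $m+1$ pieces of total length more than $n$. These contain at least $n/m-m-1\ge m^2$ disjoint windows, and so $\ell$ disjoint loops of a common length $\ell'\le m$. Removing these loops preserves the marked loops and the congruence, and lowers $\Delta$ by $\ell\ell'<\Delta$. We repeat this until case 2 applies. ∎

Let $w$ be the number of states of $M'$, and write $p\leadsto q$ if $q$ is reachable from $p$ in $M'$ by zero or more transitions. We use the layered graph of van Hoeve et al. (2006), as revised by He et al. (2013), built on $M'$ and with our weights. Layer $i$, for $0\le i\le n$, has a node $(i,p)$ for each state $p$. The arcs are:

| kind | arc | condition | weight |
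|---|---|---|---|
| copy | $(i-1,p)\to(i,q)$ | a transition $p\to q$ on a letter of $\mathrm{dom}(x_i)$ | $(0,0)$ |
| substitution | $(i-1,p)\to(i,q)$ | a transition $p\to q$ | $(1,1)$ |
| insertion | $(i,p)\to(i,q)$ | a transition $p\to q$ | $(2,0)$ |
| deletion | $(i-1,p)\to(i,p)$ | none | $(0,2)$ |

Paths may repeat nodes. A path is *full* if it leads from a start state in layer 0 to an accepting state in layer $n$. Full paths describe the alignments of assignments with words accepted by $M'$. Lemmas 1 and 2 therefore give
$$u=\min\{\max(a,b): (a,b)\text{ is the weight of a full path}\}.\tag{1}$$
We call a full path *optimal* if its weight is at most $(u,u)$.

## 4 A Faster Propagator for the SoftRegular Constraint

### 4.1 Description of the Propagator

Define $\mathrm{area}(a,b)=\max(a-2w,0)\cdot b$. For an interval $v=(i,j]$ of $|v|=j-i$ positions and a *budget* $A\in\mathbb N$, let
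$$H_v(A)=\{(a,b)\in\mathbb N^2:\ \mathrm{area}(a,b)\le A,\ b\le2|v|\},$$
$$R_v(A)=\{(a,b)\in\mathbb N^2:\ (a+1)(b+1)\le A,\ b\le2|v|\}.$$
Both sets are closed downwards, and $R_v(A)\subseteq H_v(A)$. The condition $b\le2|v|$ holds automatically for the weight of a path from layer $i$ to layer $j$.

For fronts $Y,Y'\subseteq H_v(A)$, define two operations:

- $Y\oplus Y'$ is the set of minimal points of $\{y+y':y\in Y,\ y'\in Y'\}\cap H_v(A)$.
- $Y\ominus Y'$ is the set of maximal points of $\{y-y':y\in Y,\ y'\in Y'\}\cap\mathbb N^2$.

A *table* is a matrix of fronts indexed by pairs of states. A table for $(i,j]$ is *exact on* a downward closed set $H$ if its entry $(p,q)$ consists of the minimal weights in $H$ of paths from $(i,p)$ to $(j,q)$. The *product* $G\otimes G'$ in $H_v(A)$ has as entry $(p,q)$ the minimal points of $\bigcup_r G(p,r)\oplus G'(r,q)$. Points of an operand that lie outside $H_v(A)$ are always discarded first.

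We split $(0,n]$ repeatedly into halves, as evenly as possible. This gives a binary tree of intervals, of height $h=\lceil\log_2n\rceil$. Let $g=\max(1,\lceil\varepsilon h\rceil)$. The *parts* of a non-leaf interval are the leaves of its subtree after truncation at depth $g$. There are at most $2^g\le4n^\varepsilon$ of them.

The root has *generation* 0, and the parts of an interval of generation $d$ have generation $d+1$. The intervals that receive a generation are called *principal*. No generation exceeds $\bar d=\lceil1/\varepsilon\rceil$.

#### 4.1.1 Computing the Cost Measure

We precompute two kinds of tables. For each leaf, we compute the table that is exact on $\mathbb N^2$, by combining each arc between its two layers with shortest sequences of insertions before and after it. For each other interval $v$, we compute the table that is exact on $H_v(0)$, as the product in $H_v(0)$ of the tables of its children.

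Larger budgets are handled by Algorithm 1. In a call with arguments $v$ and $A$, the *potential* of a table $G$ is
$$\Phi(G)=\sum_{p,q}\bigl|\{\zeta\in R_v(A):\ \zeta\ge y\text{ for some }y\in G(p,q')\text{ with }q'\leadsto q\}\bigr|.$$
The algorithm appends the parts of $v$ one at a time. It raises the budget of a part until that budget covers the drop in potential. The global array $B$, initially zero, records the largest budget used for each interval.

**Algorithm 1** Computing the table for a principal interval $v$ that is exact on $H_v(A)$

```
1: function table(v, A)
2:   B(v) ← max(B(v), A)
3:   if A = 0 or v is a leaf then
4:     return the precomputed table of v, restricted to H_v(A)
5:   G ← the table of minimal weights of paths of zero or more insertions
6:   for all parts v' of v, from left to right, do
7:     for A' ← 0, 1, 2, 4, 8, ... do
8:       G' ← G ⊗ table(v', A')               (product in H_v(A))
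9:       if Φ(G) − Φ(G') ≤ A' then leave the inner loop
10:    G ← G'
11:  return G
```

The propagator, Algorithm 2, finds $u$ by doubling a guess, as do Ukkonen (1985) and He et al. (2013).

**Algorithm 2** The propagator for SoftRegular$(X,M,z)$

```
1: if L_n is empty then return fail
2: construct M' and the precomputed tables
3: for κ ← 1, 2, 4, ... do
4:   G ← table(root, κ²)
5:   u' ← least max(a,b) over (a,b) in G(p,q), p start, q accepting (∞ if none)
6:   if u' ≤ κ or κ ≥ max dom(z) then leave the loop
7: if u' > max dom(z) then return fail
8: remove the values below u' from dom(z)
9: if u' = max dom(z) then prune the domains of X as in Section 4.1.2
10: return succeed
```

#### 4.1.2 Removing Inconsistent Values

Changing one letter of an assignment raises its cost by at most one. Hence all bindings are supported if $u<\max\mathrm{dom}(z)$, as observed by He et al. (2013, Lemma 2).

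If $u=\max\mathrm{dom}(z)$, then we make an inside and an outside pass over the tree, in the manner of grammar propagators (Katsirelos et al. 2011). Each non-principal interval first inherits the value of $B$ from its nearest principal ancestor. Write $H_v=H_v(B(v))$.

*Inside pass.* For a leaf $v$, let $\mathrm{In}_v$ be its precomputed table. If $v$ has left child $v'$ and right child $v''$, then let $\mathrm{In}_v=\mathrm{In}_{v'}\otimes\mathrm{In}_{v''}$, with the product taken in $H_v$.

*Outside pass.* For a finite set $Y$, let $\mathrm{clip}_v(Y)$ be the set of maximal points of $\{\zeta\in H_v:\zeta\le y\text{ for some }y\in Y\}$. At the root $v$, let $\mathrm{Out}_v(p,q)$ be $\mathrm{clip}_v(\{(u,u)\})$ if $p$ is a start state and $q$ is accepting, and empty otherwise. Then, from the root downwards, let
$$\mathrm{Out}_{v'}(p,r)=\mathrm{clip}_{v'}\Bigl(\bigcup_q \mathrm{Out}_v(p,q)\ominus\mathrm{In}_{v''}(r,q)\Bigr),$$
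$$\mathrm{Out}_{v''}(r,q)=\mathrm{clip}_{v''}\Bigl(\bigcup_p \mathrm{Out}_v(p,q)\ominus\mathrm{In}_{v'}(p,r)\Bigr).$$

*Pruning.* For each leaf $v=(i-1,i]$ and each $d\in\mathrm{dom}(x_i)$, we recompute the table of $v$ with $\mathrm{dom}(x_i)$ replaced by $\{d\}$. We keep $d$ if and only if, for some $p$ and $q$, a point of its entry $(p,q)$ is at most a point of $\mathrm{Out}_v(p,q)$.

### 4.2 Correctness of the Propagator

A path is *efficient* if no path with the same end nodes has a weight that is strictly smaller in both coordinates. Subpaths of efficient paths are efficient. Paths of minimal weight are efficient, and by (1) so are all optimal paths.

Fix $v=(i_0,i_1]$ and $A\ge1$. For $i_0\le j\le i_1$, let $U_j(p,q)$ be the set of points $\zeta\in R_v(A)$ such that some path of weight at most $\zeta$ leads from $(i_0,p)$ to a node $(j,q')$ with $q'\leadsto q$. Put $\Phi_j=\sum_{p,q}|U_j(p,q)|$.

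The next lemma is the key to the propagator. An efficient path can pay in both objectives only by removing a whole rectangle from one of these sets.

**Lemma 3** *Let $i_0\le i\le j\le i_1$.*

1. *We have $0\le\Phi_j\le\Phi_i\le w^2A(1+\ln(2n+1))$.*
2. *Let $P$ be an efficient path from layer $i_0$ to layer $j$ with weight in $H_v(A)$. The weight of any final subpath of $P$ that starts in layer $i$ has area at most $\Phi_i-\Phi_j$.*

*Proof:* (1) A path from $(i_0,p)$ to $(j,q')$ has an initial subpath that ends in some $(i,q'')$ with $q''\leadsto q'$. Hence $U_j(p,q)\subseteq U_i(p,q)$. Moreover,
$$|R_v(A)|\le\sum_{b=0}^{2n}\frac{A}{b+1}\le A(1+\ln(2n+1)).$$

(2) Let $P$ lead from $(i_0,p)$ to $(j,q)$ with weight $(a_1,b_1)$, and let $(a_0,b_0)$ be its weight before the final subpath. The set
$$\{(a,b):\ a_0\le a<a_1-2w,\ \ b_0\le b<b_1\}$$
has exactly $\mathrm{area}(a_1-a_0,b_1-b_0)$ points. Let $(a,b)$ be one of them. It lies in $R_v(A)$, because $(a+1)(b+1)\le(a_1-2w)b_1\le A$ and $b<b_1\le2|v|$. The initial subpath of $P$ then shows that it lies in $U_i(p,q)$.

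Suppose that it also lies in $U_j(p,q)$, by a path to $(j,q')$. Appending at most $w-1$ insertions gives a path to $(j,q)$ of weight at most $(a+2w-2,b)$. This is strictly smaller than $(a_1,b_1)$ in both coordinates, which contradicts the efficiency of $P$. So the whole set lies in $U_i(p,q)\setminus U_j(p,q)$, and the inclusions of (1) give the claim. ∎

**Lemma 4** *The call* table$(v,A)$ *returns the table for $v$ that is exact on $H_v(A)$. For a part $v'=(i,j]$, its inner loop stops at the first value $A'\ge\Phi_i-\Phi_j$.*

*Proof:* The precomputed tables are exact by induction on the tree, as subpaths of a path of area 0 have area 0. For the other calls, we use induction on $|v|$. We show that, whenever $G$ is exact on $H_v(A)$ for $(i_0,i]$ before the part $v'=(i,j]$, it is exact on $H_v(A)$ for $(i_0,j]$ afterwards. Line 5 establishes this for $i=i_0$.

As $R_v(A)\subseteq H_v(A)$, exactness gives $\Phi(G)=\Phi_i$. In every trial, all points of $G'$ are weights of paths, so $\Phi(G')\le\Phi_j$. Hence the test in line 9 fails as long as $A'<\Phi_i-\Phi_j$.

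Let $A'\ge\Phi_i-\Phi_j$. Consider a path from $(i_0,p)$ to $(j,q)$ whose weight is minimal and lies in $H_v(A)$, and split it at a node $(i,r)$. The weight of the first piece is at least a point of $G(p,r)$. By Lemma 3, the weight of the second piece lies in $H_{v'}(A')$, so it is at least a point of entry $(r,q)$ of table$(v',A')$. By minimality, the weight of the path is the sum of these two points, and it belongs to $G'(p,q)$. Thus $G'$ is exact, $\Phi(G')=\Phi_j$, and the test succeeds. ∎

**Lemma 5** *Algorithm 2 fails if and only if $u>\max\mathrm{dom}(z)$. If it does not fail, then $u'=u\le\kappa$ after the loop. Throughout, $\kappa\le2k$.*

*Proof:* If $L_n$ is empty, then $u=\infty$. Otherwise, $u'\ge u$ by (1). If $u\le\kappa$, then an optimal path has area at most $\kappa^2$, so $u'=u$ by Lemma 4. Hence the loop stops at the first $\kappa\ge\min(u,\max\mathrm{dom}(z))$. At that point, either $u'=u\le\kappa$, or $u'\ge u>\kappa\ge\max\mathrm{dom}(z)$. ∎

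For the next two lemmas, assume that the pruning in line 9 is carried out. Cut every full path $P$ at its two ends and at its first node in each of the layers $1,\dots,n-1$. For $v=(i,j]$, let $P_v$ be the subpath between the cuts in layers $i$ and $j$.

**Lemma 6** *For every optimal path $P$ and every interval $v$ of the tree, the weight of $P_v$ lies in $H_v$.*

*Proof:* At the root, the area is at most $u^2\le\kappa^2$. Suppose that the claim holds for a principal non-leaf interval $v$. Area does not increase on passing to a subpath. So the claim holds for all intervals that inherit $B(v)$, and also for the parts of $v$ if $B(v)=0$.

If $B(v)\ge1$, then the call table$(v,B(v))$ has been made. For a part $v'=(i,j]$, apply Lemma 3 with $A=B(v)$ to the initial subpath of $P_v$ that ends with $P_{v'}$. It shows that $P_{v'}$ has area at most $\Phi_i-\Phi_j$. By Lemma 4, this is at most $B(v')$. ∎

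**Lemma 7** *The pruning keeps exactly the supported bindings.*

*Proof:* The following hold for every interval $v=(i,j]$ of the tree.

1. Every point of $\mathrm{In}_v(p,q)$ is the weight of a path from $(i,p)$ to $(j,q)$.
2. For every $y\in\mathrm{Out}_v(p,q)$, there are paths from a start state in layer 0 to $(i,p)$, and from $(j,q)$ to an accepting state in layer $n$, of total weight at most $(u,u)-y$.
3. If $P$ is optimal and $P_v$ leads from $(i,p)$ to $(j,q)$, then the weight of $P_v$ is at least a point of $\mathrm{In}_v(p,q)$ and at most a point of $\mathrm{Out}_v(p,q)$.

Claims 1 and 2 follow directly from the recurrences.

The first half of claim 3 follows by induction from the leaves. The two points given for the children have a sum that is at most the weight of $P_v$. By Lemma 6 this sum lies in $H_v$, so the product contains a point that is at most this sum.

The second half follows by induction from the root, where it holds by Lemma 6. Take a point of $\mathrm{Out}_v$ that is at least the weight of $P_v$, and subtract a point of $\mathrm{In}_{v''}$ that is at most the weight of $P_{v''}$. The result is at least the weight of $P_{v'}$. That weight lies in $H_{v'}$ by Lemma 6, so it is still at most some point after clipping. The right child is symmetric.

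Now apply (1) with $\mathrm{dom}(x_i)$ replaced by $\{d\}$, which only removes copy arcs at position $i$. As $u=\max\mathrm{dom}(z)$, the binding $x_i:=d$ is supported if and only if an optimal path survives this removal. If one survives, then $d$ is kept by claim 3. If $d$ is kept, then one survives by claim 2. ∎

**Theorem 1** *Algorithm 2 fails if and only if* SoftRegular$(X,M,z)$ *has no solution under the current domains. Otherwise it computes $u$ and achieves domain consistency on $X$ and bounds consistency on $z$.*

*Proof:* The claims on failure and on $u$ are Lemma 5. After line 8, an assignment of cost $u$ supports every value of $z$. If $u<\max\mathrm{dom}(z)$, then all bindings are supported, and otherwise Lemma 7 applies. ∎

### 4.3 Complexity of the Propagator

Let $\tau_v(A)=1+n^\varepsilon\sqrt{A|v|}$.

**Lemma 8** *A front in $H_v(A)$ has $O(w+\sqrt A)$ points. On such fronts, and on tables of them, the operations $\oplus$, $\ominus$, $\otimes$, and $\Phi$ take $w^{O(1)}\tau_v(A)$ time. Clipping a front $Y$ to $H_v(A)$ takes $O(|Y|+w+\sqrt A)$ time.*

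*Proof:* The columns $a\le2w+\sqrt A$ and the rows $b\le\sqrt A$ cover $H_v(A)$, and a front has at most one point in each. A sweep over these columns and rows clips a front, or counts the points of $R_v(A)$ above it. Unions are computed by merging. It remains to treat $\oplus$ and $\ominus$.

Cover $H_v(A)$ by the two strips $\{a\le2w\}$ and $\{b=0\}$, and by the boxes
$$\{a\le2w+A/2^e,\ \ b<2^{e+1}\}\qquad\text{for } e\in\mathbb N\text{ with }2^e\le\min(A,2|v|).$$
There are $O(\log 2n)$ boxes, and none if $A=0$. All these regions are closed downwards. Hence, if $y+y'$ lies in a region, then so do $y$ and $y'$. Likewise, if $y$ lies in a region and $y-y'\ge0$, then $y'$ lies in it too. We may therefore treat each region separately and merge the results.

In a strip, a front has at most $2w+1$ points, and we try all pairs.

Let a box have $\alpha$ by $\beta$ points, where we exchange the coordinates if necessary so that $\alpha\le\beta$. Then $\alpha\beta=O(wA)$ and $\alpha\le4|v|$. We use the known encoding of fronts as monotone sequences (Chan and Lewenstein 2015; Gokaj et al. 2026). Entry $i<\alpha$ is the least second coordinate of a point with first coordinate at most $i$, or $\beta$ if there is none. The entries of the convolution with index below $\alpha$ and value below $\beta$ give the minimal sums in the box. By Fact 1 with $\varepsilon/2$, this takes time
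$$O(\alpha^{1+\varepsilon/2}\sqrt\beta)=O\bigl(n^{\varepsilon/2}\sqrt{wA|v|}\bigr).$$

For $\ominus$, let $c$ be the largest point of the box. Then $y-y'\ge0$ if and only if $(c-y)+y'$ lies in the box, and maximal differences correspond to minimal such sums. ∎

**Theorem 2** *For every fixed $0<\varepsilon\le1$, the guarantees of Theorem 1 are achieved deterministically in time*
$$\mu^{O(1)}\,n+\mu^{O(1/\varepsilon)}\,k\,n^{1/2+\varepsilon}.$$

*Proof:* Lines 1 and 2 of Algorithm 2 take $\mu^{O(1)}n$ time, by Lemma 2 and by Lemma 8 with $A=0$. After line 1, we have $u\le n$.

Consider one call table$(\text{root},\kappa^2)$, and let $\Gamma=4w^2(1+\ln(2n+1))$. By Lemma 4, the budgets tried for a part $(i,j]$ sum to at most $4(\Phi_i-\Phi_j)$. These differences telescope over the parts. So, by Lemma 3, a call with budget $A$ directly makes calls of total budget at most $\Gamma A$. In particular, no budget exceeds $\Gamma^{\bar d}\kappa^2$. All numbers thus fit in $O(1)$ words, and each inner loop makes at most $\rho=O(\log(2nw))$ trials.

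The calls $(v,A)$ on intervals of generation $d$ therefore satisfy
$$\sum A\le\Gamma^d\kappa^2\qquad\text{and}\qquad\sum|v|\le\rho^dn.$$
By the Cauchy–Schwarz inequality,
$$\sum\sqrt{A|v|}\le(\Gamma\rho)^{d/2}\,\kappa\sqrt n.\tag{2}$$

We charge the calls that return in line 4 to their callers. Any other call has $A\ge1$ and makes at most $4n^\varepsilon\rho$ trials. By Lemma 8, each trial costs $w^{O(1)}n^\varepsilon\sqrt{A|v|}$, apart from the recursion. This includes reading the returned table, whose budget is at most $\Gamma A$. Summing (2) over $d\le\bar d$ gives $w^{O(1/\varepsilon)}\kappa\,n^{1/2+3\varepsilon}$ time. The values of $\kappa$ sum to at most $4k$ by Lemma 5.

The two passes take $w^{O(1)}\sum_v\tau_v(B(v))$ time, where $v$ ranges over the $2n-1$ intervals of the tree. Each principal interval passes its budget on to at most $4n^\varepsilon$ others, so $\sum_vB(v)=O(n^\varepsilon\Gamma^{\bar d}k^2)$. Also $\sum_v|v|\le n(h+1)$. By the Cauchy–Schwarz inequality again, the passes take $w^{O(1)}n+w^{O(1/\varepsilon)}k\,n^{1/2+2\varepsilon}$ time. The tests at the leaves take $\mu^{O(1)}n$ time, as a front at a leaf has at most three points.

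Finally, $w=\mu^{O(1)}$, and we run the algorithm with $\varepsilon/3$ in place of $\varepsilon$. ∎

## 5 A Barrier to Further Improvement

One might hope for $O(n+k^{3/2})$ time, roughly the cost of one scan and one convolution. We show that a single instance of the constraint can hold many independent convolution instances. Packing small instances into a large one is also used in lower bounds for other bounded edit distances (Goldenberg et al. 2022).

**Definition 1 (Batched Triples)** We are given integers $s\ge2$, $t\ge1$, and $0\le\theta\le t$, and $s^2$ triples $(f_1,f_2,f_3)$ of sequences indexed by $0,\dots,t$. Each sequence starts at 0 and has increments in $\{0,1\}$. The question is whether some triple has indices with $i+j+l=t$ and $f_1(i)+f_2(j)+f_3(l)\le\theta$.

One convolution per triple solves this problem in $s^2t^{3/2+o(1)}$ time. We know of no polynomially faster method.

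### 5.1 The Automaton

The alphabet is $\{0,1,\langle,*,\rangle\}\times\mathbb Z_4^4$, and we call its components *tracks* $0,\dots,4$. Let $K_0=K_5$ be the set of words whose track 0 is a factor of a word in $(0^+\langle*\rangle\,1^+\langle*\rangle)^*$. For $1\le r\le4$, let $K_r$ be the set of words in which every letter of track $r$ after the first is its predecessor plus 1. Let $M_0$ be a DFA for $K_0K_1\cdots K_5$. We call $0,\dots,5$ the *modes*. Modes 1 to 4 are *inner*, and modes 0 and 5 are *outer*.

We build a word $x$ from *cells*. Each cell has a *step* $\sigma\in\{-1,0,1\}$ in each mode. Track 0 carries a current bit $d$, initially 0. There are two kinds of cells:

- An *ordinary cell* has six letters, with $d^6$ on track 0. Its outer steps are 0, and its inner steps may be chosen freely.
- A *junction* has $d^{6s}\langle\,\rangle(1-d)^{6s}$ on track 0, and flips the current bit. Its outer steps are 1 and its inner steps are 0.

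On track $r\ge1$, each letter of $x$ is its predecessor plus 1, except that the first letter of a cell is its predecessor plus $1+\sigma$, where $\sigma$ is the step of the cell in mode $r$. The very first letter is arbitrary.

A *schedule* assigns modes to the cells in non-decreasing order. Its *cost* is $C=\sum|\sigma|$ and its *imbalance* is $J=\sum\sigma$, where each cell contributes its step in its assigned mode.

**Lemma 9** *Let $n=|x|$, and let $L_n$ refer to $M_0$.*

1. *If a schedule has $J=0$, then $\mathrm{ed}(x,L_n)\le C$.*
2. *If $\mathrm{ed}(x,L_n)=c$, then some schedule has $C+|J|/2\le c+14$ and gives outer modes to at most $c/2+c/(6s)+5$ junctions.*

*Proof:* (1) In an outer mode, insert the missing $*$ into each junction. In an inner mode, insert the skipped letter for a step $1$, and delete the first letter of the cell for a step $-1$. These $C$ edits give an accepted word of length $n+J$.

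(2) Take an alignment with $c$ edits of $x$ with a word of $L_n$. A factorisation of that word in $K_0\cdots K_5$ divides the alignment into six pieces, one per mode. Give each cell the mode of its first letter. At most five cells are split between pieces.

For $|\lambda|\le\frac12$, charge $1+\lambda$ per insertion, $1-\lambda$ per deletion, and 1 per substitution. A portion of weight $(a,b)$ is charged $\frac12((1+\lambda)a+(1-\lambda)b)$, so the total charge is $c$. We compare this with the *nominal charge* $|\sigma|+\lambda\sigma$ of each cell, which is at most $\frac32$.

Consider an unsplit junction in an outer mode. If one of its two runs of bits has no copied letter, then the junction contributes $b\ge6s$. Otherwise the output contains $\langle*\rangle$ between two copied letters of the junction. This forces a contribution $a\ge2$. Indeed, with $a\le1$, the letter $*$ would come from the only substitution and both brackets would be copied, although they are adjacent in $x$. In both cases the junction pays its nominal charge, and it contributes at least 2 to $a+b/(3s)$. The whole alignment has $a=b=c$, which gives the bound on the number of junctions.

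Now consider the unsplit cells of one inner mode. Call a cell *anchored* if it has a copied letter, and choose one such letter in it. An unanchored cell is charged at least $6\cdot\frac12=3$. Between the chosen letters of two successive anchored cells, there are two cases.

- The cells are adjacent. Then the number of insertions minus deletions is congruent modulo 4 to the step $\sigma$ of the second cell. So it equals $\sigma$ or has absolute value at least 3, and the charge is at least $|\sigma|+\lambda\sigma$.
- There are $e\ge1$ unanchored cells between them. Then the charge is at least $3e\ge\frac32(e+1)$, which pays for these cells and for the second anchored cell.

All remaining unanchored cells pay for themselves. Only the split cells and the first anchored cell of each inner mode are unpaid. Hence $c\ge C+\lambda J-9\cdot\frac32$, and we take $\lambda=\pm\frac12$. ∎

### 5.2 The Reduction

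Let $T=15t$. The word $x$ consists of $s+1$ *clumps*, each of $14T$ junctions, separated by $s$ *stretches* of ordinary cells. A stretch begins with $2T(s-2)$ cells whose inner steps are all $-1$. It continues with $E_0W_1E_0W_2\cdots W_sE_0$. Each of the $s^2$ *blocks* $W$ has the form $S_1E_1S_2E_2S_3$ and encodes one triple. The separators are:

| segment | cells | modes with step 0 | modes with step $-1$ |
|---|---|---|---|
| $E_0$ | $6T$ | 1, 4 | 2, 3 |
| $E_1$ | $3T$ | 2 | 1, 3, 4 |
| $E_2$ | $3T$ | 3 | 1, 2, 4 |

The segment $S_r$ consists of $T$ *units* of four cells, with 15 consecutive units for each increment of $f_r$. The increments appear in reverse order in $S_1$, and in their natural order in $S_2$ and $S_3$. The *active* mode is 2 in $S_1$ and $S_2$, and 3 in $S_3$. In the active mode, a unit has steps $(1,1,0,0)$ for an increment 0, and $(1,1,1,-1)$ for an increment 1. In the other inner modes, it has steps $(-1,-1,0,0)$.

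Modes 1 and 4 have the same steps everywhere. In either of them, a stretch has cost $(14s-4)T$ and imbalance $-(14s-4)T$.

**Theorem 3** *For the fixed DFA $M_0$, an instance of Batched Triples can be transformed in $O(s^2t)$ time into a word $x$ of length $n=\Theta(s^2t)$ and a bound $Z=\Theta(st)$ such that the answer is yes if and only if $\mathrm{ed}(x,L_n)\le Z$.*

*Proof:* Take $x$ as above and $Z=(28s-24)T+30\theta$. The size and time bounds follow from the construction. Note that $Z\le(28s-22)T$.

A *standard* schedule is given by a block and by multiples $i,j,l\in[0,t]$ of $\frac1{15}$. Its inner modes cover exactly the stretch of that block and the two adjacent clumps. Mode 2 covers the last $15i$ units of $S_1$, all of $E_1$, and the first $15j$ units of $S_2$. Mode 3 covers the rest of $S_2$, all of $E_2$, and the first $15l$ units of $S_3$. With the $f_r$ interpolated linearly, this schedule has
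$$C=(28s-24)T+30\bigl(f_1(i)+f_2(j)+f_3(l)\bigr),\qquad J=60(i+j+l-t).\tag{3}$$
If the answer is yes, then (3) and Lemma 9(1) give $\mathrm{ed}(x,L_n)\le Z$.

Conversely, let $\mathrm{ed}(x,L_n)\le Z$, and take the schedule of Lemma 9(2). We turn it into a standard one.

*The inner modes cover a stretch.* At most $Z/2+Z/(6s)+5<14sT$ junctions have outer modes. So the inner modes meet $e+1\ge2$ clumps, and cover the $e$ stretches between them. Define the *saving* as $e(14s-4)T$ minus the cost of the schedule on these stretches. The other $s-e$ clumps cost $14T$ each, and $C\le Z+14<(28s-21)T$. Hence
$$\text{saving}>3T+(e-1)(14s-18)T\ge3T+10(e-1)T.\tag{4}$$

*Modes 2 and 3 select a block.* A cell of these stretches is cheaper than in mode 1 only if it is in an $E_1$ with mode 2, or in an $E_2$ with mode 3. By (4), such cells occur in some number $\nu\ge1$ of blocks. At most one block has both kinds, as modes do not decrease. Between any two of these blocks, modes 2 and 3 cover a whole $E_0$, at an extra cost of $6T$. So
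$$\text{saving}\le3T(\nu+1)-6T(\nu-1)=(9-3\nu)T.$$
With (4), this forces $\nu=e=1$. As the saving exceeds $3T$, mode 2 meets the $E_1$ of the selected block and mode 3 meets its $E_2$. For the same reason, neither adjacent $E_0$ is wholly covered by modes 2 and 3.

*The mode changes can be moved.* Move the changes $0\to1$ and $4\to5$ to the outer ends of the two clumps. Move the changes $1\to2$, $2\to3$, and $3\to4$ to the nearest positions of the segments $S_1$, $S_2$, and $S_3$ of the selected block, their ends included. Every cell whose mode changes has step 0 in its new mode. If its step was not already 0, then $C$ drops by 1 and $|J|$ grows by at most 1. So $C+|J|/2$ does not increase.

Now round the three inner changes to the nearest unit boundaries. This affects at most six cells and adds at most 12 to $C+|J|/2$. The schedule is now standard, with $C+|J|/2\le Z+26$. By (3),
$$f_1(i)+f_2(j)+f_3(l)+|i+j+l-t|<\theta+1.$$

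All slopes of the $f_r$ lie in $[0,1]$, so we can move $(i,j,l)$ within $[0,t]^3$ to the plane $i+j+l=t$ without increasing the left side. The intersection of this plane with a unit cube of the integer grid has integer vertices, and the left side is linear on it. So some integer point of the plane in $[0,t]^3$ has value below $\theta+1$, and hence at most $\theta$. The answer is yes. ∎

With singleton domains for $X$ and $\mathrm{dom}(z)=\{0,\dots,Z\}$, a propagator with the guarantees of Theorem 1 decides whether $\mathrm{ed}(x,L_n)\le Z$. Here $k\sqrt n=O(s^2t^{3/2})$. If such a propagator for $M_0$ took $O(n+(k\sqrt n)^{1-\eta})$ time for some $\eta>0$, then Batched Triples could be solved in $O(s^2t+(s^2t^{3/2})^{1-\eta})$ time. This would be polynomially faster than one convolution per triple whenever $t\ge s^{\Omega(1)}$. Theorem 3 is a reduction, and gives no unconditional lower bound.

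## 6 Other Propagators

He et al. (2013) analyse four propagators with the same consistency as ours. The table lists their time bounds and that of Theorem 2.

| propagator | any DFA | fixed DFA |
|---|---|---|
| weighted grammar (Katsirelos et al. 2011) for $L_n$ | $O(n^3\lvert\delta\rvert)$ | $O(n^3)$ |
| flow network (van Hoeve et al. 2006) for $L_n$ | $O(n^2\lvert\delta\rvert)$ | $O(n^2)$ |
| He et al. (2013), Algorithm 1 | $O(n^2\lvert\delta\rvert)$ | $O(n^2)$ |
| He et al. (2013), Algorithm 3 | $O(kn\lvert\delta\rvert)$ | $O(kn)$ |
| Theorem 2 | $\mu^{O(1)}n+\mu^{O(1/\varepsilon)}kn^{1/2+\varepsilon}$ | $O(n+kn^{1/2+\varepsilon})$ |

Our gain is in $n$ and $k$. Our polynomials in $\mu$ have high degree, so the banded propagator of He et al. remains faster for large automata or very small costs. Running the two in alternation achieves the smaller of the two bounds. We have not implemented the new propagator, and make no claim about its speed in practice.

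## 7 Conclusion

For every fixed automaton and every fixed $\varepsilon>0$, the edit-distance based SoftRegular constraint can be propagated in $O(n+kn^{1/2+\varepsilon})$ time, with domain consistency on the decision variables and bounds consistency on the cost variable. Respecting the length of the word thus takes only linear time for costs up to $n^{1/2-\varepsilon}$. For one fixed automaton, a polynomial improvement on the term $k\sqrt n$ would give a faster algorithm for Batched Triples.

It remains open whether the factor $n^\varepsilon$ can be made polylogarithmic, and how far the dependence on the size of the automaton can be lowered.
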